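# Global Minimization of a One-Dimensional Convex-plus-Concave Function with a Number of Convex Programs Within a Constant Factor of Optimal

Claude

*Autonomous unpublished manuscript*

We give an algorithm for minimizing the sum of a continuous convex function and a continuous concave function on a compact interval. Cost is measured by the number of one-dimensional convex programs solved, each exactly. On every instance the cost is at most an absolute constant times the size $m$ of the smallest certificate of $\epsilon$-optimality by chords. Every correct deterministic algorithm that learns the concave part through such programs needs at least $m-2$ of them. One of our programs involves both parts of the objective at once. If only the programs of Jacobsen and Torabi are allowed, the optimal deterministic worst-case cost has order $m\log(2+\Lambda/m)$, where $\Lambda$ is the number of bits of accuracy required.

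## 1. Introduction

Let $h$ be convex and $g$ concave, both continuous on $[a,b]$, and let $f=h+g$. Our subject is the problem

$$f^*=\min\{f(x)\mid x\in[a,b]\}. \tag{P}$$

A point $x$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$. We count the convex programs needed to find such a point. For an interval $[p,q]\subset[a,b]$, an affine function $\ell$, and $F\in\{h,-g,h-g\}$, these programs are

$$\text{minimize } h(x)-\ell(x)\text{ over } [p,q], \tag{L}$$

$$\text{find the least, or the greatest, } x\in[p,q]\text{ with } F(x)\le \ell(x). \tag{$S_F$}$$

Each is solved exactly, and returns its solution with the values of $h$ and $g$ there, or reports infeasibility. Taking $p=q$ in (L) gives a function evaluation. We call $S_{h-g}$ *mixed* and the other three types *unmixed*.

Jacobsen and Torabi [1] solve (P) by a sequence of unmixed programs. They prove finite termination for differentiable $h$ and $g$ when $f$ has finitely many modes. They obtain $\epsilon$-optimality when a perturbation parameter is chosen from a bound on $f''$. They do not bound the number of programs.

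To state our bounds, let $g_I$ be the affine function that agrees with $g$ at the ends of a nondegenerate interval $I$, and put

$$\beta(I)=\min_I\,(h+g_I)\le\min_I f .$$

This is the chord bound of Falk and Soland [2]. For $\epsilon\ge0$, an *$\epsilon$-certificate* is a partition of $[a,b]$ into finitely many intervals, called cells, each with $\beta\ge f^*-\epsilon$. Let $m(\epsilon)$ be the least number of cells in an $\epsilon$-certificate. By uniform continuity it is finite for $\epsilon>0$, while $m(0)$ may be infinite. We prove the following.

(A) An algorithm that needs no derivatives and no constants of the problem finds an $\epsilon$-optimal point, and stops, after at most $2106\,m(\epsilon)$ programs. This includes $\epsilon=0$ when $m(0)$ is finite (Theorem 5).

(B) Every correct deterministic algorithm that learns $g$ through these programs, or through a much wider class of them, needs at least $m(\epsilon)-2$ on every instance. A similar bound holds for randomized algorithms (Theorem 7).

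(C) Let $\epsilon>0$, $D=\max(g-g_{[a,b]})$ and $\Lambda=\max\{1,\log_2(D/\epsilon)\}$. With unmixed programs only, $O\big(m(\epsilon)\log(2+\Lambda/m(\epsilon))\big)$ suffice. For deterministic algorithms this order is optimal in the worst case, even for continuously differentiable $h$ and $g$ (Theorems 6–8). In particular, no such algorithm satisfies (A) with any constant.

Branch-and-bound and covering methods for (P) are classical [2, 3]. Worst-case counts of order $\epsilon^{-1/2}$ follow from the sandwich algorithm analyzed by Rote [4], and Vavasis [5] obtained this order for quadratic programs with one negative eigenvalue. Recently Pirani [6] bounded the number of subproblems of a cutting-plane method by $O(\epsilon^{-d/2})$ when the convex part is $C^2$ and curved in $d$ directions. The bound in (A) is $O(\epsilon^{-1/2})$ for smooth data, and it can be logarithmic in $1/\epsilon$ or bounded (Section 6).

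The model for (A) and (B) is the theorem of Hansen, Jaumard and Lu [7]. They showed that Piyavskii's method for a univariate Lipschitz function uses at most $4n_B+1$ iterations, where $n_B$ is the best possible number for that function. Instance-dependent bounds for Lipschitz functions of several variables are in [8, 9]. These results use a known Lipschitz constant, so the shape of the minorant is fixed in advance. In (P) it depends on the unknown functions.

Also close is the work of Daskalakis, Diakonikolas and Yannakakis [10] on approximating one convex curve by linear minimizations. They show that the Chord algorithm loses a factor of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ against the best approximation, and that every algorithm loses $\Omega(\log\log(1/\epsilon))$. Our lower bound in (C) is a relative of theirs. We know of no earlier result of the form (A) or (C) for arbitrary $h$ and $g$.

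Section 2 develops a splitting rule, and Section 3 gives the algorithm. Section 4 treats unmixed programs and two extensions. The lower bounds are in Sections 5 and 6. The constants have not been optimized.

## 2. Main Results

For $I=[p,q]$ write

$$\varphi=h+g_I-\beta(I),\qquad \psi=g-g_I,\qquad e=\min_I f-\beta(I).$$

On $I$, the function $\varphi$ is convex with minimum $0$. The function $\psi$ is concave and nonnegative, and vanishes at $p$ and $q$. Moreover $f=\beta(I)+\varphi+\psi$, so $e=\min_I(\varphi+\psi)$. If $J\subset I$ and $\psi_J$ is the chord of $\psi$ over $J$, then

$$\beta(J)-\beta(I)=\min_J\,(\varphi+\psi_J)\ge0. \tag{1}$$

Computing $e$ is as hard as (P). However, two mixed programs determine it within a factor of two.

**THEOREM 1.** (i) *The set $\{x\in I\mid\varphi(x)\le\psi(x)\}$ is a nonempty interval $[y,y']$, and $E=\min\{f(y),f(y')\}-\beta(I)$ satisfies*

$$e\le E\le 2e. \tag{2}$$

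(ii) *For all $\epsilon\ge0$, $m(\epsilon/2)\le3m(\epsilon)$.*

*Proof.* (i) The function $\varphi-\psi$ is convex, and is nonpositive at a zero of $\varphi$. So the set is an interval containing that zero. We have $\varphi(y)=\psi(y)$: if $y>p$ this follows by continuity, and if $y=p$ it follows from $\psi(p)=0\le\varphi(p)$. The same holds at $y'$. Hence

$$\min\{\varphi(y),\varphi(y')\}=\min\{\psi(y),\psi(y')\}=E/2 .$$

By concavity $\psi\ge E/2$ on $[y,y']$. By convexity $\varphi\ge E/2$ on $[p,y]$ and on $[y',q]$. Thus $e\ge E/2$, and $e\le E$ is clear.

(ii) By these inequalities and (1), each nondegenerate interval $J$ among $[p,y]$, $[y,y']$, $[y',q]$ satisfies

$$\beta(J)\ge\beta(I)+E/2\ge(\beta(I)+f^*)/2.$$

Apply this to every cell of a smallest $\epsilon$-certificate. ∎

We now define the splitting rule. Suppose that a number $E>0$ satisfying (2) is known for $I=[p,q]$. All level sets below are taken within $I$. Let

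$$[u,v]=\{\varphi\le E/4\}.$$

Since $\varphi(p),\varphi(q)\ge e\ge E/2$, we have $p<u$ and $v<q$. Put

$$A_0=\frac{E}{8(u-p)},\qquad B_0=\frac{E}{8(q-v)},\qquad s=B_0-A_0,$$

and let $z$ minimize $\varphi(x)-sx$ over $I$. To *split* $I$ is to cut it at $z$ and at the ends of the intervals

$$\{\varphi\le E/4\},\qquad\{\varphi\le E/2\},\qquad\{\varphi\le E\},\qquad\{\psi\ge E\}, \tag{3}$$

the last of which may be empty. This takes nine unmixed programs. It produces at most ten nondegenerate intervals, the *children* of $I$.

**THEOREM 2.** *Every child $J$ of $I$ has the following properties.*

(i) $\beta(J)\ge\beta(I)+e/2$.

(ii) *If $\beta(J)<f^*$, then $\varphi\le E$ and $\psi\le E$ on $J$.*

*Proof.* Each interval in (3) either contains $J$ or misses the interior of $J$.

(i) If $\varphi\ge E/2$ on $J$, use (1). Otherwise the values of $\varphi$ on $J$ all lie in $[0,E/4]$ or all lie in $[E/4,E/2]$. Let $x$ be an end of $J$ with the smaller value of $\psi$. By (1),

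$$\beta(J)-\beta(I)\ge\varphi(x)-E/4+\psi(x)\ge e-E/4\ge e/2 .$$

(ii) If the conclusion fails, then $\varphi\ge E$ on $J$ or $\psi\ge E$ on $J$. In both cases (1) gives $\beta(J)\ge\beta(I)+E\ge f^*$. ∎

Theorem 2(i) alone would allow about $\log(1/\epsilon)$ successive splits around each division point of a certificate. The next theorem shows that the cut at $z$ prevents this.

**THEOREM 3.** *Let $t\le f^*$. Let $I_j=[p_j,q_j]$, $j=1,\dots,n$, satisfy $\beta(I_j)<t$, with each $I_{j+1}$ a child of $I_j$. Suppose that $c\le c'$ are interior points of $I_n$ such that*

$$\beta([p_1,c])\ge t,\qquad\beta([c',q_1])\ge t .$$

*Then $n\le9$.*

*Proof.* Assume $n\ge3$. Quantities belonging to $I_j$ carry the index $j$. Put

$$d_j=t-\beta(I_j)>0,\qquad\delta=\max\{f(c),f(c')\}-t\ge0 .$$

Then $d_j\le e_j\le d_j+\delta$. We show that $d_2,\dots,d_{n-1}$ decrease geometrically and yet are all comparable with $\delta$.

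For $j<n$, Theorem 2(i) gives

$$0<d_{j+1}\le d_j-e_j/2\le d_j/2. \tag{4}$$

Hence $E_j\le 2e_j<4d_j$. Theorem 2(ii), applied at $c$ and $c'$, gives $\delta+d_j\le2E_j$. Therefore

$$\delta<7d_j\qquad(j<n). \tag{5}$$

We claim that

$$d_2\le16\,\delta. \tag{6}$$

Granting this, (4)–(6) give $d_2<112\,d_{n-1}\le112\cdot2^{-(n-3)}d_2$, and so $n\le9$.

Suppose that (6) fails. Then $\delta<E_j/16$ for $j=1,2$. Fix $j\in\{1,2\}$, omit the index, and put

$$A=\frac{\psi(c)}{c-p}\ge0,\qquad B=\frac{\psi(c')}{q-c'}\ge0 .$$

The intervals $[p,c]$ and $[c',q]$ have $\beta\ge t$. By (1) this says that

$$\varphi(x)+A(x-p)\ge d\ \text{ on }[p,c],\qquad \varphi(x)+B(q-x)\ge d\ \text{ on }[c',q]. \tag{7}$$

Since $\varphi+\psi\le d+\delta$ at $c$ and at $c'$, subtraction gives

$$\begin{aligned}\varphi(c)-\varphi(x)&\le\delta-A(c-x)&&\text{on }[p,c],\\ \varphi(c')-\varphi(x)&\le\delta-B(x-c')&&\text{on }[c',q].\end{aligned} \tag{8}$$

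Let $w$ be a zero of $\varphi$. Either $w\in[c,c']$, or (8) with $x=w$ shows that $\varphi(c)\le\delta$ or $\varphi(c')\le\delta$. In every case $[c,c']$ meets $[u,v]$. The interior of $I_{j+1}$ contains $[c,c']$ and contains neither $u$ nor $v$. Thus

$$I_{j+1}\subset[u_j,v_j]\qquad(j=1,2). \tag{9}$$

From now on, unindexed quantities belong to $I_1$. We have $d\ge e-\delta\ge7E/16$. By (9) we may put $x=u$ in (7). Together with Theorem 2(ii), this yields

$$3E/16\le A(u-p)\le\psi(c)\le E .$$

So $\tfrac32A_0\le A\le8A_0$, and likewise $\tfrac32B_0\le B\le8B_0$. It follows that

$$A+s\ge\frac A3+\frac B8\ge\frac{A+B}8,\qquad B-s\ge\frac B3+\frac A8\ge\frac{A+B}8. \tag{10}$$

The point $z$ is not interior to $I_2$. Write $\psi[x,x']$ for the slope of the chord of $\psi$ over $[x,x']$, and note that $\psi_2=\psi-\psi_{I_2}$.

Suppose first that $z\le p_2$. Optimality of $z$ gives $\varphi(c)-\varphi(z)\ge s(c-z)$. By (8), $(A+s)(c-z)\le\delta$, and then (10) gives $(A+B)(c-p_2)\le8\delta$. By concavity, $\psi[p_2,c]\le A$ and $\psi[p_2,q_2]\ge-B$. Hence

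$$\psi_2(c)=(c-p_2)\big(\psi[p_2,c]-\psi[p_2,q_2]\big)\le8\delta .$$

Suppose instead that $z\ge q_2$. Optimality gives $\varphi(c')-\varphi(z)\ge-s(z-c')$. By (8), $(B-s)(z-c')\le\delta$, and so $(A+B)(q_2-c')\le8\delta$. Since $\psi[p_2,q_2]\le A$ and $\psi[c',q_2]\ge-B$,

$$\psi_2(c')=(q_2-c')\big(\psi[p_2,q_2]-\psi[c',q_2]\big)\le8\delta .$$

In either case some $x\in\{c,c'\}$ has $\psi_2(x)\le8\delta$. By (9) with $j=2$, it also has $\varphi_2(x)\le E_2/4\le e_2/2$. Thus $e_2\le e_2/2+8\delta$, and $d_2\le e_2\le16\delta$. This contradiction proves (6). ∎

**THEOREM 4.** *Among all the intervals obtained from $[a,b]$ by repeated splitting, including $[a,b]$ itself, at most $18(m(\epsilon)-1)$ have $\beta<f^*-\epsilon$.*

*Proof.* Assume that $m(\epsilon)$ is finite. Put $t=f^*-\epsilon$, and call one of these intervals *bad* if it has $\beta<t$. Let $C$ be the set of the $m(\epsilon)-1$ interior division points of a smallest $\epsilon$-certificate. Label each interval by the set of points of $C$ in its interior. An interval with empty label lies in a cell of the certificate, so by (1) it has $\beta\ge t$.

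Any two labels of bad intervals are nested or disjoint. A family of nonempty subsets of $C$ with this property has at most $2|C|$ members.

Two bad intervals with the same label have overlapping interiors, so one descends from the other. The intervals between them are also bad and have that label. The bad intervals with a given label therefore form a sequence $I_1\supset\dots\supset I_n$ of successive children. Let $c$ and $c'$ be the least and greatest points of the label. Neither $[p_1,c]$ nor $[c',q_1]$ has a point of $C$ in its interior, so both have $\beta\ge t$. Theorem 3 gives $n\le9$. ∎

## 3. The Algorithm

To *examine* an interval $I$ is to compute $\beta(I)$, the points $y,y'$, and the number $E$ of Theorem 1. The condition $\varphi\le\psi$ reads $h-g\le\beta(I)-2g_I$. An examination therefore takes one program (L) and two mixed programs.

Let $UB$ be the least value of $f$ at the points $y,y'$ found so far, and let $x^*$ be a point attaining it.

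*Step 0.* Evaluate $g(a)$ and $g(b)$. Examine $[a,b]$, and let it be the only cell.

*Step 1.* Select a cell $I$ with least $\beta$, and set $LB=\beta(I)$. If $UB-LB\le\epsilon$, return $x^*$ and stop.

*Step 2.* Split $I$, replace it by its children, and examine each child. Go to Step 1.

**THEOREM 5.** *Let $h$ be convex and $g$ concave, both continuous on $[a,b]$. Let $\epsilon\ge0$, and suppose that $m(\epsilon)<\infty$. Then the algorithm returns an $\epsilon$-optimal point after at most $2106\,m(\epsilon)$ programs.*

*Proof.* The cells cover $[a,b]$, so $LB\le f^*$, and a returned point is $\epsilon$-optimal. In Step 2 we have $E\ge UB-LB>0$, so the split is defined.

Let $I^*$ be a cell containing a global minimizer. For this cell $e=f^*-\beta(I^*)$, and (2) gives

$$UB\le2f^*-\beta(I^*)\le2f^*-LB .$$

Hence $UB-LB\le2(f^*-LB)$. Every cell that is split therefore has $\beta<f^*-\epsilon/2$. By Theorem 4 there are at most $18(m(\epsilon/2)-1)$ splits.

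Step 0 takes five programs, and each execution of Step 2 takes at most $9+3\cdot10=39$. By Theorem 1(ii), the total is at most

$$5+702\,(m(\epsilon/2)-1)\le2106\,m(\epsilon).\qquad∎$$

The tolerance enters only the stopping test. A single run thus meets the bound for all $\epsilon$ simultaneously.

## 4. Discussion and Modifications of the Algorithm

The mixed programs serve only to find $E$. We now replace them by a search that uses the program types of [1]. For an interval $I$ and $\eta>0$, let $T(\eta)$ be the smaller value of $f-\beta(I)$ at the two ends of $\{\varphi\le\eta\}$. It costs two programs $S_h$, and $T(\eta)\ge e$.

Let $x^\circ$ minimize $f$ on $I$. If $\eta\ge\varphi(x^\circ)$, then $x^\circ\in\{\varphi\le\eta\}$. By concavity, $\psi\le\psi(x^\circ)$ at one end of this interval. Therefore

$$T(\eta)\le e+\eta-\varphi(x^\circ)\qquad\text{if }\eta\ge\varphi(x^\circ). \tag{11}$$

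Say that $\eta$ *passes* if $T(\eta)\le2\eta$, and that it *fails* otherwise. Since $0\le\varphi(x^\circ)\le e$, every $\eta\ge e$ passes.

Suppose that $\eta$ fails and $2\eta$ passes. Then $\eta<e\le4\eta$, so one of $\eta,2\eta,3\eta,4\eta$ lies in $[\varphi(x^\circ),\varphi(x^\circ)+\eta]$. By (11), the number

$$E=\min\{T(\eta),T(2\eta),T(3\eta),T(4\eta)\} \tag{12}$$

satisfies (2).

We find such an $\eta$ by doubling an exponent, as in Bentley and Yao [11]. The search is made only for the selected cell, and it starts from the current gap between the bounds. Let $\epsilon>0$.

*Step 0′.* Compute $\beta([a,b])$ and a point $x^*$ attaining it. Set $UB=f(x^*)$, and let $[a,b]$ be the only cell.

*Step 1′.* Select a cell $I$ with least $\beta$, and set $G=UB-\beta(I)$. If $G\le\epsilon$, return $x^*$ and stop.

*Step 2′.* Put $\eta_i=2^{-i}G$. If $\eta_0$ fails, delete $I$ and go to Step 1′. Otherwise test $i=1,2,4,8,\dots$ until $\eta_i$ fails. Bisect between the last two indices tested to find $i$ such that $\eta_{i-1}$ passes and $\eta_i$ fails. Compute (12) with $\eta=\eta_i$. Throughout this step, update $UB$ and $x^*$ with every point found, and return $x^*$ as soon as $UB-\beta(I)\le\epsilon$.

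*Step 3′.* Split $I$, replace it by its children, and compute $\beta$ for each child. Go to Step 1′.

The bisection keeps a passing index below a failing one, so it does not require passing to be monotone in $i$.

**THEOREM 6.** *Let $h$ and $g$ be as in Theorem 5, let $\epsilon>0$, and put $m=m(\epsilon)$. The modified algorithm uses only unmixed programs. It returns an $\epsilon$-optimal point after $O(m\log(2+\Lambda/m))$ of them, where the implied constant is absolute.*

*Proof.* A deleted cell has $e>G$, and hence $\min_I f>UB$. So some cell always contains a global minimizer, and every selected cell has $\beta\le f^*$. This proves that a returned point is $\epsilon$-optimal.

A cell that is split has $E>\epsilon$, and so $e>\epsilon/2$. By Theorem 2(i), the value of $\beta$ for each of its children exceeds its own by more than $\epsilon/4$. Thus every selected cell other than $[a,b]$ has a parent with $\beta<f^*-\epsilon/4$. By Theorems 4 and 1(ii), the number $R$ of executions of Step 2′ satisfies

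$$R\le1+180\,(m(\epsilon/4)-1)\le1620\,m .$$

The gap $G$ is at most $D$ initially, and it never increases. A passing index $i\ge\Lambda+1$ stops the algorithm. Therefore any one execution of Step 2′, and in particular the last, costs $O(\log(2+\Lambda))$.

Consider an execution other than the last, and let $G'>\epsilon$ be the next gap. A deletion costs $O(1)$. Otherwise the cost, including Step 3′, is $O(1+\log i)$, where $i$ is the index finally obtained. Since

$$G'\le T(\eta_{i-1})\le2^{2-i}G,$$

this cost is $O\big(\log(2+\log_2(G/G'))\big)$.

The numbers $\log_2(G/G')$ are nonnegative and have sum at most $\Lambda$. By concavity of the logarithm, the total cost for $R\ge1$ is

$$O\big(R\log(2+\Lambda/R)+\log(2+\Lambda)\big).$$

The function $r\mapsto r\log(2+\Lambda/r)$ is increasing, and the result follows. ∎

We add two remarks on the cost of a single program.

First, counting programs is natural when an evaluation of $h$ is itself a convex program. Consider

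$$\min\{H(y)+g(k^{T}y)\mid y\in Y\},$$

where $Y\subset\mathbb R^n$ is compact and convex and $H$ is continuous and convex. Put $h(x)=\min\{H(y)\mid y\in Y,\ k^Ty=x\}$. This function is convex and lower semicontinuous on the interval $k^TY$, and hence continuous there. Each of our programs becomes one convex program in $y$ when $x$ is replaced by $k^Ty$ and $h(x)$ by $H(y)$. Since $\varphi=\psi$ at the solutions of the mixed programs in Theorem 1, the corresponding vectors $y$ attain the values used for $UB$. So Theorem 5 holds for this problem with the same constant, for every $n$.

Second, exact solutions can be avoided if $h$ and $g$ have a known Lipschitz constant $L$. Replace them by their polygonal interpolants on a uniform grid of mesh at most $\epsilon/(8L)$. This changes $f$, $f^*$ and each $\beta$ by at most $\epsilon/4$, so the new certificate size satisfies $\tilde m(2\epsilon)\le m(\epsilon)$. Run the algorithm of Section 3 with tolerance $\epsilon/2$. It uses $O(m(\epsilon))$ programs, and its output is $\epsilon$-optimal for $f$. Bisection over the grid solves each program with $O(\log(2+L(b-a)/\epsilon))$ function values.

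## 5. Perturbation and a Lower Bound

We now allow a competing algorithm to know $h$ completely and to pose any program of the form

$$\min\{\Phi(x,g(x))\mid x\in[a,b]\}. \tag{13}$$

Here $\Phi:[a,b]\times\mathbb R\to(-\infty,+\infty]$ is lower semicontinuous and nonincreasing in its second argument. The answer is the least minimizer, with the value and the one-sided derivatives of $g$ there. If the minimum is $+\infty$, the answer is a report of infeasibility.

Constraints are expressed by infinite values of $\Phi$. So (13) includes function and derivative evaluations and all four program types of Section 1. At each step the algorithm, which may be randomized, either poses such a program or returns a point.

**THEOREM 7.** *Fix $h$, $\epsilon\ge0$ and $0\le\alpha<1$. Suppose that, for every continuous concave $g$, such an algorithm returns an $\epsilon$-optimal point with probability at least $1-\alpha$. Then, for every such $g$, its expected number of programs is at least*

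$$(1-\alpha)(m(\epsilon)-1)-1 .$$

*The same holds if $g$ is restricted to $C^1$ functions in both hypothesis and conclusion.*

*Proof.* Fix $g$, and call a nondegenerate closed interval *bad* if it has $\beta<f^*-\epsilon$. We first show that for each integer $\nu$ with $1\le\nu<m(\epsilon)$ there are $\nu$ pairwise disjoint bad intervals.

Suppose not. By the classical greedy argument for intervals, every finite family of bad intervals is met by $\nu-1$ points: repeatedly choose the leftmost right end of an interval not yet met. By compactness of $[a,b]^{\nu-1}$, some $\nu-1$ points meet all bad intervals. They divide $[a,b]$ into at most $\nu<m(\epsilon)$ cells, so some cell $J$ is bad. Then $h+g_J<f^*-\epsilon$ at an interior point of $J$. By continuity, $J$ stays bad when both of its ends are moved slightly inward. The smaller interval contains none of the chosen points, which is a contradiction.

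Now let $J$ be one of the $\nu$ disjoint bad intervals, and choose $0<\eta<f^*-\epsilon-\beta(J)$. Define

$$\chi(r)=\begin{cases}r,& r\le0,\\ \eta\,(1-\exp(-r/\eta)),& r\ge0,\end{cases}\qquad\quad \tilde g=g_J+\chi(g-g_J).$$

The function $\chi$ is concave, increasing and $C^1$, and $\chi(r)\le\min\{r,\eta\}$. So $\tilde g$ is concave, and it is $C^1$ if $g$ is. Moreover $\tilde g\le g$, with equality off $J$, and

$$\min\,(h+\tilde g)\le\beta(J)+\eta<f^*-\epsilon .$$

In particular, no point outside $J$ is $\epsilon$-optimal for $h+\tilde g$.

Replacing $g$ by $\tilde g$ does not decrease the objective in (13), and leaves it unchanged off $J$. An answer outside $J$ is therefore unchanged, and so is a report of infeasibility. Hence a run on $g$ whose answers and output all avoid $J$ is also a run on $\tilde g$, where it is incorrect. Such runs have probability at most $\alpha$.

We may assume that the algorithm stops almost surely on $g$, since otherwise the expectation is infinite. Each of the $\nu$ disjoint intervals then contains an answer or the output with probability at least $1-\alpha$. Summing over the intervals shows that the expected number of programs is at least $(1-\alpha)\nu-1$. ∎

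Thus, if a correct deterministic algorithm of this kind uses $N$ programs on an instance, the algorithm of Section 3 uses at most $2106(N+2)$ on that instance.

## 6. Examples

*Example 1.* Let $g\in C^1[a,b]$ and $V=g'(a)-g'(b)>0$. Choose $n$ cells on each of which $x/(b-a)-g'(x)/V$ increases by $2/n$. On each cell, the length times the decrease of $g'$ is at most $(b-a)V/n^2$, and the chord error is at most a quarter of this product. We obtain the familiar estimate (compare [4])

$$m(\epsilon)\le\Big\lceil\sqrt{(b-a)V/(4\epsilon)}\,\Big\rceil .$$

*Example 2.* Let $g'$ be $M$-Lipschitz, and let $f(x)-f^*\ge\mu(x-\bar x)^2$ for some $\bar x\in[a,b]$, where $M,\mu>0$. A cell at distance $r$ from $\bar x$ has $\beta\ge f^*-\epsilon$ if its length is at most $\sqrt{8(\epsilon+\mu r^2)/M}$. Hence $m(\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$.

*Example 3.* If $h$ or $g$ is affine on $I$, then $\beta(I)=\min_If$. So if either function is polygonal with $n$ pieces, the algorithm of Section 3 finds an exact minimizer with $O(n)$ programs, without knowing the pieces.

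The last example shows that Theorem 6 is sharp. It places $K$ searches for an unknown scale one inside another. We take the answer to (L) to be the least minimizer.

**THEOREM 8.** *For all integers $K,N\ge1$ there are an interval, a number $\epsilon>0$, a $C^\infty$ concave function $g$, and a finite family of $C^\infty$ convex functions $h$ with the following properties.*

(i) *Every member has $m(\epsilon)\le4K+1$ and $\Lambda\le28K\cdot64^N$.*

(ii) *Every deterministic algorithm that uses only unmixed programs, and returns an $\epsilon$-optimal point for each member, solves at least $KN$ programs on some member. This holds even if $g$ is known and each answer includes all derivatives of $h$ at the solution.*

*Proof.* **One stage.** Put $n=4\cdot64^N$ and $\lambda=2^{-6n}$, and take $[a,b]=[1,4^n]$. Form a tree of depth $N$ whose nodes are pairs $(c,W)$ of integers. The root is $(2\cdot64^N,64^N)$. A node $(c,64W)$ has the five children

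$$(c+20Wk,\ W),\qquad k=-2,\dots,2 .$$

Leaves have $W=1$, and we denote a leaf by its first coordinate. To each node attach the windows

$$X=[4^{c-W},4^{c+W}],\qquad X^+=[4^{c-2W},4^{c+2W}].$$

The windows $X^+$ of the children of a node are disjoint, and they lie in the interior of the window $X$ of that node.

For a leaf $c_0$, let $\pi_{c_0}$ be the polygonal function with vertices $(4^{c+i},2^{c-i})$, $i=\pm W,\pm2W$, where $(c,W)$ runs over the path from the root to $c_0$. From one vertex to the next, the abscissa is multiplied by at least $4$ and the ordinate is divided by at least $2$. So each edge has a smaller drop than the preceding edge and more than three times its width. Thus $\pi_{c_0}$ is convex, its slopes lie in $[-2^n/3,-4^{-n}]$, and its slope jumps by at least $2\cdot4^{-n}$ at each interior vertex.

On the window $X_c=[4^{c-1},4^{c+1}]$ of a leaf $c$, let $\sigma_c$ be the chord of $\sqrt x$. Then $\pi_c+\sigma_c=\tfrac52\,2^c$ on $X_c$. The slope of $\sigma_c$ is $\tfrac25\,2^{-c}$, while the slopes of $\sqrt x$ at the ends of $X_c$ are $2^{-c}$ and $\tfrac14\,2^{-c}$.

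**Nesting.** Let $h_0$ be the affine function through $(1,2^n)$ and $(4^n,1)$. Let $g_0$ be the affine function through $(1,1)$ and $(4^n,2^n)$. Put $\mathcal H_0=\{h_0\}$, and let $T_c$ be the increasing affine map of $X_c$ onto $[1,4^n]$. For $k\ge1$ define

$$g_k=\sigma_c+\lambda\,(g_{k-1}-g_0)\circ T_c\quad\text{on every leaf window }X_c,$$

and $g_k(x)=\sqrt x$ elsewhere. For each leaf $c$ and each $\hat h\in\mathcal H_{k-1}$, the family $\mathcal H_k$ has the member

$$h=\pi_c+\lambda\,(\hat h-h_0)\circ T_c\ \text{ on }X_c,\qquad h=\pi_c\ \text{ elsewhere}.$$

By induction, $g_k$ is concave and increasing with chord $g_0$, each $h\in\mathcal H_k$ is convex and decreasing with chord $h_0$, and all slopes have absolute value at most $2^n$. Indeed, the added terms vanish at the ends of $X_c$, and their slopes have absolute value at most $\lambda2^n4^n=2^{-3n}$. This is smaller than the absolute values of the slopes and slope jumps recorded above.

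For the member just defined, put $f=h+g_k$ and $\hat f=\hat h+g_{k-1}$. Then

$$f=\tfrac52\,2^c+\lambda\,\big(\hat f\circ T_c-\hat f(1)\big)\quad\text{on }X_c, \tag{14}$$

and the bounds $\beta$ of subintervals transform in the same way. The rest of $[a,b]$ is covered by

$$[1,4^{c-2}],\quad[4^{c-2},4^{c-1}],\quad[4^{c+1},4^{c+2}],\quad[4^{c+2},4^n].$$

Each of these has $\beta\ge\tfrac52\,2^c$. To see this, note that $h$ and $g_k$ are positive, that $h\ge2^{c+2}$ on the first interval, and that $g_k\ge2^{c+2}$ on the last. On the other two $h$ is affine, and the end values of $f$ are $\tfrac52\,2^c$ and $\tfrac{17}4\,2^c$. So $f$ attains its minimum in $X_c$, and induction gives $m(0)\le4k+1$.

**Separation.** Index $\mathcal H_k$ by the leaves of a five-way tree of depth $kN$, obtained by attaching the tree of $\mathcal H_{k-1}$ to each leaf of the first stage. We claim that each node other than the root has windows $X\subset\operatorname{int}X^+$ with $X^+\subset(a,b)$, a compact convex set $Q\subset\mathbb R^2$, and a closed interval $\Gamma$, such that the following hold.

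(a) The members below the node agree off $X$.

(b) Over the interior of $X^+$, their graphs lie in $Q$ and their slopes lie in $\Gamma$.

(c) For five siblings, the windows $X^+$ are disjoint, the intervals $\Gamma$ are disjoint, and no line meets three of the sets $Q$.

(d) For each member below the node, $f\ge f^*+\lambda^{k-1}$ off $X^+$.

For a node $(c,W)$ of the first stage, take

$$Q=X^+\times[2^{c-2W},2^{c+2W}],\qquad\Gamma=[-2^{-c+6W},-2^{-c-6W}].$$

Property (a) holds by construction. Property (b) follows from monotonicity and convexity, on considering the first and last edges over $X^+$.

The disjointness in (c) holds because the centers of siblings differ by at least $20W$. Take points in the sets $Q$ of three siblings with centers $c_1<c_2<c_3$. The slope from the first point to the second is at least $2^{-c_2-6W-1}$. The slope from the second to the third is at most $2^{-c_3+6W+1}$, which is smaller. So the points are not collinear.

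For (d), let the member have first-stage leaf $c_0$. Off $X^+$ we have $f\ge2^{c+2W}\ge4\cdot2^{c_0}$, while $f^*\le\tfrac52\,2^{c_0}$.

For a node strictly below the first-stage leaf $c$, transport the sets of $\mathcal H_{k-1}$ by the affine bijection

$$(x,y)\mapsto\big(T_c^{-1}x,\ \pi_c(T_c^{-1}x)+\lambda(y-h_0(x))\big),$$

where $\pi_c$ stands for its affine piece over $X_c$. This map takes the graph of $\hat h$ to the graph of $h$ over $X_c$, and it transforms slopes by an increasing affine map. So it preserves (a)–(c). Property (d) follows on $X_c$ from (14). Off $X_c$, the function $f$ is at least its value at the left end of $X_c$, where (d) has just been shown. This proves the claim.

**Smoothing.** Take $k=K$ and $\epsilon=\lambda^K$. Extend $g_K$ and the members of $\mathcal H_K$ beyond $[a,b]$ by their end tangents. Convolve them with one smooth even probability density supported in $[-\omega,\omega]$. Choose $\omega$ so small that each function changes by at most $\epsilon/4$, and that each $X$ enlarged by $2\omega$ lies in $\operatorname{int}X^+$.

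Now enlarge each $X$ by $\omega$. Then (a) and (c) still hold. By convexity of $Q$ and $\Gamma$, the conclusions of (b) hold over $X$. The quantities $f$, $f^*$ and $\beta$ change by at most $\epsilon/2$. Hence $m(\epsilon)\le4K+1$, and by (d) all $\epsilon$-optimal points of a member below a node lie in that node's window $X^+$. Finally $D\le2^n$, so $\Lambda\le(6K+1)n\le28K\cdot64^N$. This proves (i).

**The adversary.** Starting at the root, we descend one level for each program, so that all members below the current node give the same answers.

For a program on $g$ alone, choose a child whose window $X$ does not contain the solution.

For (L) or $S_h$, with data $[p,q]$ and $\ell$, choose a child with $p,q\notin X$. For (L), require also that the slope of $\ell$ is not in $\Gamma$. For $S_h$, require instead that the graph of $\ell$ misses $Q$. By (c), these conditions exclude at most four of the five children.

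In the case of (L), the sign of $h'-\ell'$ at each point is the same for all members below the chosen child, and it is nonzero on $X$. In the case of $S_h$, the same is true of $h-\ell$. So either the program is infeasible for all these members, or it has a common solution outside $X$. By (a), the values and derivatives reported at a solution outside $X$ also agree.

If the algorithm stops after fewer than $KN$ programs, the current node still has five children. The output lies outside the window $X^+$ of one of them, and so it is not $\epsilon$-optimal for the members below that child. This proves (ii). ∎

To compare this with Theorem 6, let $M\ge5$ be an integer and let $\Lambda_0\ge448M$. Take

$$K=\lfloor(M-1)/4\rfloor,\qquad N=\lfloor\log_{64}(\Lambda_0/(7M))\rfloor .$$

Theorems 6 and 8 then show that, over instances with $m(\epsilon)\le M$ and $\Lambda\le\Lambda_0$, the optimal deterministic worst-case number of unmixed programs has order $M\log(\Lambda_0/M)$. On an instance with $\Lambda<448\,m(\epsilon)$, the bound of Theorem 6 is $O(m(\epsilon))$, which is optimal in order by Theorem 7.

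In particular, on instances with $m(\epsilon)\le5$, every deterministic method built from the program types of [1] needs $\Omega(\log\log(D/\epsilon))$ programs in the worst case. The algorithm of Section 3 needs only a bounded number.
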